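\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\PLS}{\mathtt{PLS}}
\newcommand{\Find}{\textsc{Find $2$-Stable Allocation}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\alarm}{\mathrm{alarm}}

\title{Graphical One-Sided Markets with Exchange Costs\\ Are Hard at Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphical one-sided market, an agent values her own item and gains extra utility when her neighbors in an undirected agent graph hold items adjacent to hers in an item graph. Ishizuka added exchange costs, which may be negative, and proved that a two-stable allocation is $\PLS$-hard to find when the agent graph has maximum degree five, and that six-stable allocations can fail to exist.
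We lower both numbers as far as possible. With exchange costs, finding a two-stable allocation is $\PLS$-complete even if the agent graph and the item graph both have maximum degree one. Three-stable allocations can fail to exist, already with four agents and no exchange costs.
Without exchange costs, finding a two-stable allocation is $\PLS$-complete for agent graphs of maximum degree three, and takes polynomial time for maximum degree one. Both hardness results use non-uniform valuations and numbers written in binary.
\end{abstract}

\section{Introduction}
When houses or offices are allocated, people care both about what they receive and about who ends up next to them. The graphical one-sided market of Massand and Simon \cite{MS19} describes this by two graphs. A weighted graph on the agents records who benefits from whose proximity, and a graph on the items records which items are close. Ishizuka \cite{Ish23} extended the model by exchange costs. Each participant in a trade pays a fee to a mediator. A fee may be negative, provided that the mediator does not lose money on the whole trade.

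An allocation is $k$-stable if no group of at most $k$ agents has such a trade that benefits all its members. For undirected agent graphs, Ishizuka proved that a $2$-stable allocation always exists, that finding one is $\PLS$-complete at maximum degree five, and that a $6$-stable allocation need not exist. If either graph has no edges, even a core-stable allocation can be found in polynomial time \cite{Ish23}.

This paper asks how little interaction is enough to cause these difficulties. We find that one neighbor per agent suffices.

\subsection{Our Contributions}
We first give a market without a $3$-stable allocation (Theorem~\ref{thm:three}). It has two couples of agents, a common valuation, and no exchange costs. Hence two is the largest $k$ for which $k$-stability can be guaranteed. This answers both questions that conclude \cite{Ish23}: existence fails for $k\in\{3,4,5\}$, and the core can be empty without costs. It also refutes the belief, stated in \cite{MS19}, that symmetric markets always have core-stable allocations.

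Our main result is that, with exchange costs, finding a $2$-stable allocation is $\PLS$-complete even if \emph{both} graphs have maximum degree one (Theorem~\ref{thm:one}). This leads to a complete classification when the two graphs are drawn from subgraph-closed classes. The problem is solvable in polynomial time if one of the classes has bounded matching number, and is $\PLS$-complete otherwise (Theorem~\ref{thm:dichotomy}).

Exchange costs are essential to the main result: without them, agent graphs of maximum degree one admit a polynomial-time algorithm (Theorem~\ref{thm:easy}). Our method nevertheless gives $\PLS$-completeness without costs for agent graphs of maximum degree three (Theorem~\ref{thm:free}). Both reductions use non-uniform valuations and exponentially large numbers.

\subsection{Related Works}
For markets without costs and with uniform (constant) valuations, Massand and Simon \cite{MS19} proved $\PLS$-completeness at degree six and gave a polynomial-time algorithm at degree two. Their reduction and Ishizuka's both copy a \textsc{Local Max-Cut} instance into the agent graph, use a complete bipartite item graph, and invoke the degree-five hardness theorem of Els\"asser and Tscheuschner \cite{ET11}. That route cannot reach degree three, where \textsc{Local Max-Cut} is easy \cite{Pol95}. Elkind, Patel, Tsang, and Zick \cite{EPTZ20} showed that maximizing welfare is $\mathtt{NP}$-hard when each agent has at most one friend. Their result concerns global optima and does not determine the complexity of stability.

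We use several earlier ideas. Evaluating a circuit through geometrically decreasing weights is standard in $\PLS$ reductions \cite{Kre89,SY91}, and Skopalik and V\"ocking \cite{SV08} let players with small stakes hold back players with large ones. Our gate types are modeled on the constraint logic of Hearn and Demaine \cite{HD09}. Encoding a bit by two agents comes from \cite{MS19}, and buying a trading partner's consent through costs comes from \cite{Ish23}. The permutations in Appendix~\ref{app:market} are those of the classical expansion of a Hessenberg determinant. Claim~\ref{cl:pool} adapts the observation that swaps suffice for efficiency under single-peaked preferences \cite{DBCM15,BMRS21}.

\section{Preliminaries}
\subsection{Markets and Stability}
A \emph{market} has a set $N$ of $n$ agents and a set $A$ of $n$ items. The \emph{agent graph} $(N,\tau)$ and the \emph{item graph} $(A,\lambda)$ are simple and undirected, and each $e\in\tau$ has a weight $w(e)\in\mathbb{Z}_{>0}$. Agent $i$ has a valuation $v_i:A\to\mathbb{Z}_{\ge0}$ and pays $c_i(a,a')\in\mathbb{Z}$ when she trades $a$ for $a'$. The market is \emph{without exchange costs} if all $c_i$ vanish.

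An \emph{allocation} is a bijection $\pi:N\to A$. It \emph{realizes} the edge $\{i,j\}\in\tau$ if $\{\pi(i),\pi(j)\}\in\lambda$. The \emph{income} of $i$ is the total weight of the realized edges at $i$, and her utility $u_i(\pi)$ is $v_i(\pi(i))$ plus her income.

Let $\pi'$ differ from $\pi$ exactly on a non-empty set $X\subseteq N$. This exchange \emph{blocks} $\pi$ if
\[
\sum_{i\in X}c_i(\pi(i),\pi'(i))\ge0
\qquad\text{and}\qquad
u_i(\pi')-c_i(\pi(i),\pi'(i))>u_i(\pi)\quad\text{for all }i\in X.
\]
An exchange with $|X|=2$ is a \emph{swap}. An allocation is \emph{$k$-stable} if no exchange with $|X|\le k$ blocks it, and \emph{core-stable} if it is $n$-stable.

\subsection{Computational Problems}
\begin{definition}[\Find]
The input is a market with all numbers in binary. The task is to output a $2$-stable allocation.
\end{definition}

The class $\PLS$ \cite{JPY88} consists of the search problems reducible to finding a local optimum when an initial solution, the objective value, and a better neighbor (if any) are computable in polynomial time. A reduction maps instances forward and \emph{every} solution back, both in polynomial time.

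Let $\Phi(\pi)$ be $\sum_i v_i(\pi(i))$ plus the total weight of the realized edges. A swap between $i$ and $j$ does not affect whether $\{i,j\}$ is realized, so it changes $\Phi$ by the sum of the changes in $u_i$ and $u_j$. A blocking swap therefore increases $\Phi$, which gives the following known result.

\begin{theorem}[\cite{MS19,Ish23}]\label{thm:known}
Every maximizer of $\Phi$ is $2$-stable, and \Find{} lies in $\PLS$.
\end{theorem}

In \textsc{Local Max-Cut} we are given a graph on a vertex set $V$ with positive integer edge weights. Writing $f(x)$ for the weight of the cut $x\in\{0,1\}^V$, we seek a cut that no change of a single coordinate improves. This problem is $\PLS$-complete \cite{SY91}. We need no degree bound for it.

\section{Main Results}
\subsection{Non-Existence of Three-Stable Allocations}
\begin{theorem}\label{thm:three}
Some market without exchange costs has no $3$-stable allocation. It has four agents with a common valuation, and its agent graph has maximum degree one.
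\end{theorem}
\begin{proof}
The agent graph consists of two disjoint edges of weight $3$. The items are $p,q,q',r$, and everyone values them at $4,2,2,0$, respectively. The item edges are $\{q,r\}$ and $\{q',r\}$. In a given allocation, let $i$ hold $p$ and let $i'$ be her neighbor.

Suppose that $i'$ holds $r$, and let $j$ hold $q$. The neighbor of $j$ holds $q'$. Swapping $i$ and $j$ raises the utility of $i$ from $4$ to $5$ and that of $j$ from $2$ to $4$.

Otherwise we may assume by symmetry that $i'$ holds $q$. Let $j$ hold $r$, so that her neighbor holds $q'$. Give $q$ to $i$, $r$ to $i'$, and $p$ to $j$. Their utilities rise from $(4,2,3)$ to $(5,3,4)$.
\end{proof}

\subsection{Hardness of Finding Two-Stable Allocations}
Our reductions store a claimed cut weight in binary. Each digit has its own network, which must hold a cut certifying the claim whenever the digit is $1$. A control circuit improves the last certified cut and offers the result to all networks whose digit is $0$. If none accepts, the certified cut is locally optimal. We first state what the networks must do, and then implement them in markets.

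Fix a \textsc{Local Max-Cut} instance and an integer $m\ge1$, of polynomial size, with $f(x)<2^m$ for all $x$. Let $S(x)$ be the first improving neighbor of $x$, or $x$ if there is none. For $b\in\{0,1\}^m$ and $1\le j\le m$, put
\[
\theta_j(b)=2^{m-j}+\sum_{k<j}b_k2^{m-k}.
\]
The \emph{network} $\Gamma_j$ is an acyclic circuit that tests whether $f(x)\ge\theta_j(b)$. Its gates have the following \emph{ports}.
\begin{center}
\begin{tabular}{lll}
\toprule
Gate & Input ports & Output ports and their values\\
\midrule
source & none & one port, a literal of some $b_k$ with $k<j$\\
choice (one for each $i\in V$) & none & $q_1=x_i$, \ $q_2=\neg x_i$\\
fork & $a_1$ & $a_2=a_3=a_1$\\
and & $a_1,a_2$ & $a_3=a_1\wedge a_2$\\
or & $p_1,p_2$ & $o=p_1\vee p_2$\\
\bottomrule
\end{tabular}
\end{center}
The last three types are \emph{logic gates}, and forks and and-gates are \emph{chains}. A \emph{wire} runs from an output port, its \emph{tail}, to an input port, its \emph{head}. Every input port has exactly one wire, and every output port has at most one.

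Each choice port is wired to a first fork, whose port $a_3$ is wired to a second fork. The ports $a_2$ of these two forks are unwired. They are the \emph{probe} and the \emph{tap} of the literal, respectively. The choice gates and these forks form the \emph{front}. The other logic gates form the \emph{body}. The body is fed by the sources and by the ports $a_3$ of the second forks, and it delivers the result of the test at an unwired port $\out_j$. By De Morgan's laws, $\Gamma_j$ can be built in polynomial time. Subdividing wires by forks, we ensure that no two wires join the same two gates.

A \emph{configuration} consists of vectors $b,\rho\in\{0,1\}^m$ and a bit for every port of every network. These bits need not obey the gates. A configuration determines the following.
\begin{itemize}
\item The cut $x^j$ has $x^j_i=1$ if and only if $b_j=1$ and the tap of the positive literal $x_i$ in $\Gamma_j$ is $1$. We put $x^*=x^j$ for the largest $j$ with $b_j=1$, and $x^*=0$ if $b=0$. Let $y=S(x^*)$.
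\item Evaluate $\Gamma_j$ as an ordinary circuit on $(b,y)$. The \emph{target} of a choice port or a front fork is its value in this evaluation. The target of a body gate is its value multiplied by $\rho_j$. Ports of a logic gate share its target.
\item A logic gate is \emph{supplied} if its Boolean function is $1$ on the bits at the tails of its incoming wires. An output port is \emph{free} if it is unwired or the head of its wire is $0$.
\end{itemize}

\begin{definition}\label{def:settled}
A configuration is \emph{settled} if all sources equal their literals and each $\Gamma_j$ satisfies the following. If $b_j=1$:
\begin{enumerate}[label=(C\arabic*)]
\item We have $\out_j=1$, no choice gate has both ports $1$, every fork has $a_3\le a_2$, and every logic gate with an output port equal to $1$ is supplied.
\end{enumerate}
If $b_j=0$:
\begin{enumerate}[label=(C\arabic*),start=2]
\item A logic gate with target $0$ whose output ports are all free has all ports $0$.
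\item A supplied logic gate with target $1$ has all output ports $1$. If it is a fork, then also $a_1=1$.
\item If the port with target $0$ of a choice gate is free, both ports of the gate equal their targets.
\item If all body ports are $0$ and all front ports equal their targets, then $\rho_j=1$.
\item If $\rho_j=1$, then $\out_j=0$ and every choice port with target $1$ is $1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:settled}
In a settled configuration, $x^*$ is a locally maximal cut.
\end{lemma}
\begin{proof}
Let $b_j=1$, and apply (C1). If the port $a_3$ of the second fork of $x_i$ is $1$, then so is its tap, and $x^j_i=1$. If the corresponding port of $\neg x_i$ is $1$, then going backward shows that the choice port $\neg x_i$ is $1$. The choice port $x_i$ is then $0$, hence so is its tap, and $x^j_i=0$. Thus every port that feeds a $1$ to the body carries a literal true under $(b,x^j)$. By induction through the monotone body, every output port equal to $1$ there evaluates to $1$ on $(b,x^j)$. Since $\out_j=1$,
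\begin{equation}\label{eq:sound}
b_j=1\ \Longrightarrow\ f(x^j)\ge\theta_j(b).
\end{equation}

Now let $b_j=0$, and suppose that $\rho_j=0$. Applying (C2) in reverse topological order shows that all ports are $0$ in the body and in the forks of the literals false under $y$. By (C4) and (C3), all front ports then equal their targets, contrary to (C5). So $\rho_j=1$. By (C6) and induction with (C3), every output port that evaluates to $1$ on $(b,y)$ is $1$. Since $\out_j=0$,
\begin{equation}\label{eq:complete}
b_j=0\ \Longrightarrow\ f(y)<\theta_j(b).
\end{equation}

Put $B=\sum_k b_k2^{m-k}$. Then $f(x^*)\ge B$: this is trivial for $b=0$, and otherwise it is \eqref{eq:sound} for the last $j$ with $b_j=1$. If $x^*$ is not locally maximal, then $B+1\le f(y)<2^m$, so $b$ has a zero. Its last zero $j$ satisfies $\theta_j(b)=B+1$, contradicting \eqref{eq:complete}.
\end{proof}

To reach degree one, we pass through a Boolean search problem in which each variable has at most one interaction outside its own block.

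\begin{definition}\label{def:block}
A \emph{block system} has Boolean variables partitioned into sequences $(z_1,\dots,z_k)$, called \emph{blocks}. Some disjoint pairs of variables are \emph{links}, and the two variables of a link are \emph{partners}. Partners lie in different blocks, and any two blocks share at most one link. The objective $F$ is an integer combination of products $z_sz_{s+1}\cdots z_t$ of consecutive variables of a block, plus a term $wzz'$ with a weight $w\in\mathbb{Z}_{>0}$ for each link $\{z,z'\}$.

Under an assignment, the \emph{horizon} of $z_i$ is the least $h>i$ with $z_h=0$ in its block, or $k+1$ if there is none. For each linked variable, each direction of flipping it, and each horizon, the system declares the flip \emph{guarded} or \emph{unguarded}. A flip is \emph{admissible} if
\begin{itemize}
\item it is guarded, makes the variable equal to its partner, and increases $F$; or
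\item it is unguarded and would increase $F$ for both values of the partner; or
\item the variable is unlinked and the flip increases $F$.
\end{itemize}
An assignment without admissible flips is \emph{terminal}.
\end{definition}

The two kinds of flips reflect a limitation of the model. An agent's fee depends on the two items traded, but not on the identity of the other trader.

\begin{lemma}\label{lem:market}
Given a block system, one can construct in polynomial time a market with exchange costs whose two graphs have maximum degree at most one, such that every $2$-stable allocation yields a terminal assignment in polynomial time.
\end{lemma}
\begin{proof}[Outline (full proof in Appendix~\ref{app:market})]
A block has agents $0,\dots,k$ and items $1,\dots,k+1$. Agent $i$ holds item $i$ if $z_i=1$, and otherwise the item numbered by her horizon. Valuations can then express all products of consecutive variables, and every flip is one swap. Edges are needed only for links.
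\end{proof}

\begin{lemma}\label{lem:blocks}
Given a \textsc{Local Max-Cut} instance, one can construct in polynomial time a block system such that every terminal assignment yields a settled configuration in polynomial time.
\end{lemma}
\begin{proof}[Outline (full proof in Appendix~\ref{app:blocks})]
Gates become blocks and wires become links. Heavy terms penalize ports that are $1$ without justification, and light terms push ports toward their targets. When $b_j=0$, the heavy terms that read $\Gamma_j$ vanish, so the light terms can clear and reload it.
\end{proof}

Theorem~\ref{thm:known} and Lemmas~\ref{lem:settled}, \ref{lem:market}, and~\ref{lem:blocks} together prove our main result.

\begin{theorem}\label{thm:one}
\Find{} is $\PLS$-complete for markets with exchange costs in which both the agent graph and the item graph have maximum degree one.
\end{theorem}

Without costs, no agent can pay another to consent, and we need a different implementation.

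\begin{lemma}\label{lem:free}
Given a \textsc{Local Max-Cut} instance, one can construct in polynomial time a market without exchange costs whose agent graph has maximum degree three, such that every $2$-stable allocation yields a settled configuration in polynomial time.
\end{lemma}
\begin{proof}[Outline (full proof in Appendix~\ref{app:free})]
An agent at the end of a wire has three edges. One penalizes a head equal to $1$ whose tail is $0$, one reports this error to an alarm that forces $b_j=0$, and one transmits the target. Each port of a chain has a second agent, who enforces the constraints inside the gate.
\end{proof}

Combining this lemma with Theorem~\ref{thm:known} and Lemma~\ref{lem:settled} gives the following.

\begin{theorem}\label{thm:free}
\Find{} is $\PLS$-complete for markets without exchange costs whose agent graph has maximum degree three, with the valuations and the item graph unrestricted.
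\end{theorem}

\subsection{Polynomial-Time Computability}
Large matchings in both graphs turn out to be the only obstacle for subgraph-closed classes. The algorithm below uses the enumeration that Massand and Simon \cite[Theorem~5]{MS19} applied to complete bipartite item graphs.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal{C}$ and $\mathcal{D}$ be graph classes closed under subgraphs. Restrict \Find{}, with exchange costs, to agent graphs in $\mathcal{C}$ and item graphs in $\mathcal{D}$. If $\mathcal{C}$ or $\mathcal{D}$ has bounded matching number, the problem is solvable in polynomial time. Otherwise it is $\PLS$-complete.
\end{theorem}
\begin{proof}
Suppose that one of the two graphs has matching number at most $\nu$. A maximal matching gives a vertex cover $U$ of it with $|U|\le2\nu$. Enumerate the at most $n^{2\nu}$ choices of the items held by $U$, or of the holders of $U$, as appropriate. For each choice, every realized edge has an endpoint whose item is fixed. So $\Phi$ is a constant plus a sum of terms, each depending on one remaining agent and her item. A maximum-weight bipartite matching maximizes this sum. The best allocation found maximizes $\Phi$ and is $2$-stable.

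If both classes have unbounded matching number, both contain every graph of maximum degree at most one, and Theorem~\ref{thm:one} applies.
\end{proof}

\begin{theorem}\label{thm:easy}
In a market without exchange costs whose agent graph has maximum degree at most one, every sequence of blocking swaps has length at most $n^3$. Hence a $2$-stable allocation can be found in polynomial time.
\end{theorem}
\begin{proof}
For a component $C$ of the agent graph, let $\Phi_C$ be the contribution of its agents and edges to $\Phi$. A swap changes $\Phi_C$ by the total utility change of the traders in $C$. Thus a blocking swap decreases no $\Phi_C$ and increases at least one. There are at most $n$ components, and each $\Phi_C$ takes at most $n^2$ values.
\end{proof}

\section{Conclusions}
With exchange costs, $2$-stable allocations become hard to find at degree one, and $k$-stability cannot be guaranteed for any $k\ge3$. Two cases without costs remain unresolved here. The first is agent graphs of maximum degree two with arbitrary valuations. The second is maximum degree three with uniform valuations, which was raised in \cite{MS19} and is not covered by Theorem~\ref{thm:free}.

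\appendix

\section{Proof of Lemma \ref{lem:market}}\label{app:market}
Multiply $F$ by two, so that all its changes are even. For each block $(z_1,\dots,z_k)$, create agents $0,\dots,k$ and items $1,\dots,k+1$. For $1\le i\le k$, agent $i$ represents $z_i$, and item $i$ is her \emph{home}. Agent $0$ has no home. For each link of weight $w$, join the two agents by an edge of weight $w$, and join their homes in the item graph. There are no other edges, so both graphs have maximum degree at most one.

For $0\le i\le h\le k+1$, let $\gamma(i,h)$ be the sum of the coefficients in $F$ of the products $z_s\cdots z_t$ with $i<s\le t<h$. Let $G$ bound $|\gamma|$ over all blocks, let $W$ bound the link weights, and put $H=2G+2W+2$. Agent $i$ values the items of other blocks at $0$, and item $h$ of her own block at
\[
v_i(h)=\begin{cases}H&\text{if }h<i,\\ (i+2)H+\gamma(i,h)&\text{if }h\ge i.\end{cases}
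\]
All values in her own block are at least $H$. Her costs are
\[
c_i(a,a')=v_i(a')-v_i(a)+\eta_i(a,a')-1,
\]
where $\eta_i$ is zero except in the following cases.
\begin{itemize}
\item If $a$ belongs to another block, then $\eta_i(a,a')=-W$.
\item Let $z_i$ have a link of weight $w$, and let $h>i$. If raising $z_i$ with horizon $h$ is guarded, then $\eta_i(h,i)=w$. If lowering $z_i$ with horizon $h$ is unguarded, then $\eta_i(i,h)=-w$.
\end{itemize}
By the definition of the costs, a swap is blocking whenever
\begin{enumerate}[label=(\roman*)]
\item each trader's change in income is at least her $\eta$, and
\item the two changes in valuation and the two values of $\eta$ sum to at least $2$.
\end{enumerate}
Fix a $2$-stable allocation.

\begin{claim}
Every agent $i$ holds an item $h\ge i$ of her own block.
\end{claim}
\begin{proof}
If an agent holds an item of another block, then an outsider holds an item of hers. Swap these two agents. Both have $\eta=-W$, so (i) holds. Both valuations were $0$, and one becomes at least $H\ge2W+2$, so (ii) holds. This is impossible.

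Hence all agents hold items of their own blocks. In any such allocation, an agent edge is realized exactly when both endpoints are at home, because two blocks share at most one link.

Suppose that agent $i$ holds an item $a<i$. The $i$ agents $0,\dots,i-1$ hold at most $i-2$ of the items $1,\dots,i-1$. So at least two of them hold items numbered $i$ or more. Choose such an agent $i'$ with $i'\ne a$, and swap $i$ and $i'$. Agent $i'$ is at home neither before nor after the swap, and $i$ starts below her home. Both values of $\eta$ are therefore $0$, and neither income falls. The valuation of $i$ rises by at least $(i+1)H-G$, and that of $i'$ falls by at most $(i'+1)H+G\le iH+G$. The total gain is at least $H-2G\ge2$, so the swap blocks, a contradiction.
\end{proof}

Consider any allocation with the property in the claim, and set $z_i=1$ if and only if agent $i$ is at home. In a block, let $0=i_0<i_1<\dots<i_r$ be the agents not at home, and put $i_{r+1}=k+1$. They hold the items $i_1,\dots,i_{r+1}$, each holding an item larger than her own number. By downward induction, agent $i_s$ holds $i_{s+1}$. Thus these allocations correspond bijectively to assignments. A product of consecutive variables equals $1$ exactly when its indices lie strictly between some $i_s$ and $i_{s+1}$. Hence the sum of all valuations is, up to a constant, $F$ without its link terms.

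Suppose that the assignment of our stable allocation has an admissible flip of $z_i$, with horizon $h$. Let $i'$ be the largest agent below $i$ who is not at home. The flip is the swap in which $i$ and $i'$ exchange the items $i$ and $h$. Agent $i'$ stays away from home, so her income is unchanged and her $\eta$ is $0$.

If the flip is guarded, the variable becomes equal to its partner, and the $\eta$ of agent $i$ is exactly her change in income. The latter also holds if $z_i$ is unlinked. If the flip is unguarded, her $\eta$ is her change in income for the less favorable value of the partner. So (i) holds in all cases. The sum in (ii) is the change in $F$, computed for that less favorable value in the unguarded case. It is even, and it is positive by admissibility. The swap therefore blocks, a contradiction. Hence the assignment is terminal. \qed

\section{Proof of Lemma \ref{lem:blocks}}\label{app:blocks}
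The objective will be a weighted sum of polynomials, called \emph{terms}, with values in $\{-3,\dots,3\}$.

\paragraph{Gates.}
Every port is a variable. Every wire, with tail $t$ and head $h$, is a link and has the \emph{wire term} $-h(1-t)$. Each gate other than a source has the block and the terms below, listed in the order in which they will be used. The new variables $d,d_1,d_2$ are called \emph{drives}, and $s$ is unlinked.
\begin{center}
\begin{tabular}{llll}
\toprule
Gate & Block & Constraint terms & Drive terms\\
\midrule
chain & $(a_3,a_2,a_1,d)$ & $-a_2(1-a_1)$, & $(2d-1)(a_1+a_1a_2+a_1a_2a_3)$\\
 & & $-a_3(1-a_2)$ & \\[3pt]
or & $(d_1,p_1,o,s,p_2,d_2)$ & $-(1-p_1)o(1-s)$, & $(2d_1-1)p_1$, \ $(2d_2-1)p_2$, \ $s(2p_2-1)$,\\
 & & $-os(1-p_2)$ & $o(2d_1p_1+2sp_2d_2-1)$\\[3pt]
choice & $(d_1,q_1,q_2,d_2)$ & $-q_1q_2$ & $(2d_1-1)q_1$, \ $(2d_2-1)q_2$\\
\bottomrule
\end{tabular}
\end{center}
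Every monomial in the table is a product of consecutive variables of its block.

\paragraph{The control circuit.}
We use two further kinds of blocks. In a \emph{copy block} $(r_1,r,r_2)$, the variable $r$ is meant to equal its partner, and each of $r_1,r_2$ is meant to equal a specified one of $r$ and $1-r$. In a \emph{conjunction block} $(r_1,g,r)$, the variable $r$ is meant to equal its partner, $g$ is meant to equal $r\wedge t$ for the partner $t$ of $g$, and $r_1$ is meant to equal $g$. Every drive is meant to equal its partner. We call all of these \emph{control variables}. The \emph{control term} of $g$ is $g(2r+2t-3)$. That of any other control variable $z$, meant to equal a literal $\ell$, is $z(2\ell-1)$.

Linked together, these blocks provide conjunction, negation, and fan-out, so they express any Boolean circuit. We build one whose inputs are the ports $\out_j$, the probes, and the taps of positive literals.
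\begin{itemize}
\item The bit $b_j$ is the variable $r$ of a copy block, with partner $\out_j$. Each source port is the variable $r_1$ of its own copy block and computes the required literal of $b$.
\item The bit $x^j_i$ is the variable $g$ of a conjunction block in which $r$ receives $b_j$. The partner of $g$ is the tap of $x_i$ in $\Gamma_j$. From these bits and $b$, the circuit computes $y$ and evaluates all networks on $(b,y)$.
\item Each probe is read by its own copy block. The circuit computes $\rho_j$ as the conjunction of the probes in $\Gamma_j$ of the literals true under $y$.
\item Each drive is fed by its own copy block. If $b_j=1$, all drives of $\Gamma_j$ receive $1$. If $b_j=0$, the drives of a logic gate receive its target, and the drive $d_k$ of a choice gate receives the target of $q_k$.
\end{itemize}
Inserting copy blocks ensures that no two blocks share two links.

\paragraph{The objective.}
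List all terms $T_1,\dots,T_L$ in the following order.
\begin{enumerate}
\item For $j=1,\dots,m$ in turn: go through the gates of $\Gamma_j$ in topological order, listing the incoming wire terms and then the constraint terms of each; then list the control terms of $b_j$ and of the variables that carry its literals to sources, including these sources.
\item The control terms of the part that reads the taps, computes $y$, evaluates the networks, and ends in the front drives.
\item The drive terms of the fronts.
\item The remaining control terms: those of the part that reads the probes, computes $\rho$, and ends in the body drives.
\item The drive terms of the bodies.
\end{enumerate}
Control terms are listed topologically, so the first term containing a control variable is its own. Put $F=\sum_{l}10^{L-l}T_l$. Each term changes by at most $6$, so a flip increases $F$ exactly when the first term that changes increases. Every link appears in one term, with a positive coefficient on the product of its two variables. Thus $F$ has the form required by Definition~\ref{def:block}, and its description has polynomial size.

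\paragraph{Guards.}
The flips of linked variables are classified as follows.
\begin{itemize}
\item Flips of $r$, of $g$, and of drives are guarded, except for lowering $g$ when $r=0$. Flips of $r_1$ and $r_2$, including sources, are unguarded. The remaining rules concern the other ports.
\item Raising an input port is guarded. Raising an output port is unguarded.
\item Lowering an input port is guarded exactly for $a_1$ when $d=1$, for $a_2$ when $a_1=d=1$, for $p_1$ when $o=1$, and for $p_2$ when $d_2=1$.
\item Lowering an output port is unguarded exactly for probes, for $a_k$ when $a_{k-1}=0$, for $o$ when $(s,p_2)=(1,0)$, and for $q_1$ when $q_2=1$.
\end{itemize}
Each of these conditions is determined by the horizon of the flipped variable. This completes the block system. Fix a terminal assignment.

\begin{claim}\label{cl:control}
Every control variable has its intended value.
\end{claim}
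\begin{proof}
Correcting a wrong variable increases its own term, which is the first term containing it. If this flip is guarded, it makes the variable equal to its partner. If it is unguarded, then either the term does not involve the partner, or the flip lowers $g$ while $r=0$. In both cases the term increases for both values of the partner. So the flip would be admissible.
\end{proof}

\begin{claim}\label{cl:constraint}
All constraint terms are zero. A logic gate whose drives are $1$ and which has an output port equal to $1$ is supplied.
\end{claim}
\begin{proof}
If $a_k=1$ and $a_{k-1}=0$, lower $a_k$. This flip is unguarded. The only earlier term that can contain $a_k$ is its incoming wire term, which cannot decrease. If $q_1=q_2=1$, lower $q_1$, which is again unguarded. If the first constraint term of an or-gate is negative, raise the unlinked variable $s$. If the second is negative, lower $o$. This flip is unguarded, and the first constraint term stays zero because $s=1$. In each case the first term that changes increases, whatever the value of the partner. Hence no constraint term is negative.

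Now consider a gate as in the second statement. If it is a chain, all its input ports are $1$. If it is an or-gate, at least one is. Lowering any of these input ports is guarded. If the tail of its wire were $0$, the flip would be admissible, since the wire term is the first term containing the port. So these tails are $1$.
\end{proof}

The two claims show that the sources are correct and that (C1) holds when $b_j=1$. For the rest of the proof, let $b_j=0$. Call a flip in a gate of $\Gamma_j$ \emph{useful} if it keeps the gate's constraint terms at zero, and the first of the gate's drive terms that changes increases.

\begin{claim}\label{cl:useful}
No useful flip raises an output port, raises an input port whose wire has tail $1$, lowers a free output port, lowers an input port by an unguarded flip, or flips $s$.
\end{claim}
\begin{proof}
We show that such a flip would be admissible. Apart from the terms of its gate in the table, a port occurs only in the term of its link. For unlinked variables there is thus nothing more to check.

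Raising an output port is unguarded and cannot decrease the link's term, for either value of the partner. The same is true of an unguarded lowering of an input port. Raising an input port whose wire has tail $1$ is guarded, matches the partner, and keeps the wire term at zero.

It remains to lower a free, linked output port. For a probe, the flip is unguarded, and the link's term comes after the drive terms of the front. For any other port, the flip is guarded because all constraint terms are zero. The partner is the head of its wire, or $b_j$, or some $x^j_i$. In each case the partner is $0$, so the flip matches it and the link's term stays zero.
\end{proof}

We verify (C2)--(C4) by exhibiting a flip excluded by Claim~\ref{cl:useful} whenever one of them fails.

\emph{(C2).} The drives are $0$. In a chain, lower the port $a_k=1$ with the largest $k$; for an input port this is unguarded because $d=0$. In an or-gate, lower $o$ if $o=1$. If $o=0$, lower any $p_k=1$, which is unguarded because $o=d_2=0$.

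\emph{(C3).} The drives are $1$. In a chain, raise the port $a_k=0$ with the smallest $k$. In an or-gate, suppose that $o=0$ and that the wire into $p_k$ has tail $1$. If $p_k=0$, raise it. Otherwise, if $s\ne p_2$, flip $s$. In the remaining case, either $s=p_2=1$, or $s=0$ and $p_1=1$. Raising $o$ is then useful.

\emph{(C4).} If the port with target $0$ is $1$, lower it. Otherwise the port with target $1$ is $0$; raise it.

Condition (C5) follows from the way $\rho_j$ is computed. For (C6), note that $\out_j=b_j=0$. If $\rho_j=1$, the first fork of each true literal has drive $1$ and probe $1$. It is supplied by Claim~\ref{cl:constraint}, so the choice port of that literal is $1$. The configuration is therefore settled. \qed

\section{Proof of Lemma \ref{lem:free}}\label{app:free}
\paragraph{Pools.}
Agents and items are divided into \emph{pools}, numbered $1,\dots,R$. A pool has two or three agents and equally many items, one of which is its \emph{token}. An agent of pool $k$ values each item of pool $k'$ at $H(R-|k-k'|)$, apart from some bonuses specified below. Here $H$ exceeds the sum of all bonuses and edge weights.

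\begin{claim}\label{cl:pool}
In a $2$-stable allocation, every agent holds an item of her own pool.
\end{claim}
\begin{proof}
Let $Z$ be the set of pools with an item held by an outsider. By counting, $Z$ is also the set of pools with an agent holding an outside item. Suppose that $Z\ne\emptyset$. For each $k\in Z$, choose an outsider $\xi_k$ holding an item of pool $k$. Her own pool lies in $Z\setminus\{k\}$. It is above $k$ for $k=\min Z$ and below $k$ for $k=\max Z$. So there are consecutive elements $k<k'$ of $Z$ such that the pool of $\xi_k$ is at least $k'$ and the pool of $\xi_{k'}$ is at most $k$. Swapping brings both agents strictly closer to their own pools, and blocks by the choice of $H$.
\end{proof}

Each agent \emph{displays} a bit, which is either the indicator that she holds her token or its negation. A \emph{switch} is a pool of two agents, one of each kind. They display the same bit, and swapping them flips it. If an agent edge is the only one between two pools, we can choose the item edges between these pools so that it is realized exactly for any prescribed set of pairs of displayed bits.

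\paragraph{Control gates.}
A \emph{control gate} of scale $K$ computes the conjunction of $k\in\{1,2\}$ literals of bits displayed by agents in distinct pools. It has a switch with bit $P$ and agents $\alpha,\alpha'$, and a switch with bit $Q$ and agents $\beta,\beta'$. The unprimed agents hold the tokens when the bits are $1$. In the item graph, join the two tokens, and join the two other items. Add the agent edges
\[
\{\alpha,\beta\}\text{ of weight }3K,\qquad \{\beta,\alpha'\}\text{ of weight }2K,\qquad \{\alpha',\beta'\}\text{ of weight }K.
\]
The first and third are realized exactly when $P=Q$, and the second exactly when $P\ne Q$. Join $\alpha$ to each input agent by an edge of weight $8K$, realized exactly when $P=1$ and the corresponding literal is true. Give $\alpha$ a bonus of $(8k-4)K$ for the non-token item of her pool. The output agent $\beta'$ may have two further edges, of total weight less than $K$. All four agents have degree at most three.

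\begin{claim}\label{cl:gate}
In a $2$-stable allocation, $P$ and $Q$ both equal the conjunction of the input literals.
\end{claim}
\begin{proof}
If $P\ne Q$, flip $Q$. Then $\beta$ gains $3K-2K$, while $\beta'$ gains $K$ and loses less than $K$. If $P=Q$ is the wrong value, flip $P$. Then $\alpha$ gains at least $4K$ from her input edges and bonus together and loses $3K$, while $\alpha'$ gains $2K-K$. Both swaps block.
\end{proof}

Control gates can express any Boolean circuit, with one-input gates providing fan-out. We will use the fact that a gate with $P=0$ contributes nothing to its input agents, whatever they display.

\paragraph{The networks.}
A choice gate is a pool of two agents, and an or-gate is a pool of three, with one agent displaying each port. A port is $1$ when its agent holds the token, except that $o=1$ when its agent does not. These agents are called \emph{outer}. A chain consists of one switch for each port, with one \emph{outer} and one \emph{inner} agent. A source is the output of its own control gate, whose agent $\beta'$ serves as its outer agent. For $\Gamma_j$, we add the following.
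\begin{itemize}
\item A wire is \emph{violated} if its head is $1$ and its tail is $0$. The two outer agents of each wire are joined by a \emph{penalty edge} of weight $M_j$, realized unless the wire is violated. They are also the inputs of a control gate, a \emph{detector}, that computes whether the wire is violated.
\item In each chain and for $k=1,2$, the inner agents of $a_k$ and $a_{k+1}$ are joined by a penalty edge of weight $M_j$, realized unless $a_k<a_{k+1}$. A detector reads the inner agents of $a_1$ and $a_3$ and computes $a_3\wedge\neg a_1$.
\item Every agent of a non-source port is joined to the output of her own control gate, which computes the port's \emph{drive}. The edge is realized exactly when the port equals its drive. Its weight is $D_1$ in the front and $D_2$ in the body.
\end{itemize}
Further control gates compute the disjunction $\alarm_j$ of the detectors of $\Gamma_j$. A single gate reading the outer agent of $\out_j$ computes $b_j=\out_j\wedge\neg\alarm_j$. A single gate reading the outer agent of the tap of $x_i$ computes $x^j_i$, the conjunction of this tap and $b_j$. A one-input gate copies each probe from its outer agent. The circuit computes $y$, and sets $\rho_j=1$ exactly when $\alarm_j=0$ and the probes of all literals true under $y$ are $1$. If $b_j=0$, the drive of each port is its target. If $b_j=1$, it is $0$ for input ports and $1$ for output ports.

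Every agent has degree at most three. Except within a control gate, any two pools are joined by at most one agent edge, so the required item graph exists.

To choose the numbers, list the control gates topologically and insert $M_j,D_1,D_2$ as follows.
\begin{enumerate}
\item For $j=1,\dots,m$: the gates producing the sources of $\Gamma_j$; then $M_j$; then the detectors of $\Gamma_j$ and the gates computing $\alarm_j$ and $b_j$.
\item The gates that read the taps, compute $y$, evaluate the networks, and produce the front drives; then $D_1$.
\item The gates that read the probes, compute $\rho$, and produce the body drives; then $D_2$.
\end{enumerate}
Assign successive decreasing powers of $20$ to the entries, ending with $1$. The number assigned to a gate is its scale. Each further edge at the output of a gate of scale $K$ then weighs at most $8K/20$, as required. The construction has polynomial size.

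\paragraph{Incentives.}
Fix a $2$-stable allocation. By Claim~\ref{cl:gate}, all control gates are correct, and hence so are the sources. Consider changing a port of $\Gamma_j$ to its drive, so that each of its agents gains her drive edge.

\begin{claim}\label{cl:outer}
The outer agent strictly benefits if the change lowers an input port or raises an output port. If $b_j=0$, she also strictly benefits if it raises an input port whose wire has tail $1$, or lowers a free output port.
\end{claim}
\begin{proof}
A change of the first two kinds loses no penalty edge. It loses a detector edge only if the wire was violated, and then it gains the heavier penalty edge. Unwired ports are read only through positive literals, so raising them loses nothing.

In a change of the last two kinds, the wire, if any, is violated neither before nor after. Its penalty edge stays realized, and its detector has $P=0$. The gates reading $\out_j$ and the taps have $P=0$ because $b_j=0$. The edge reading a probe weighs less than $D_1$. So the gain of the drive edge exceeds any loss.
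\end{proof}

An inner agent strictly benefits if her number of realized penalty edges rises, since $M_j$ exceeds the weight of a detector edge. She also strictly benefits if this number is unchanged and she has no realized detector edge. In particular, in a chain whose detector is $0$, stability gives
\begin{equation}\label{eq:expose}
a_1\le a_2\ \text{ if $a_1$ has drive $0$},\qquad a_2\le a_3\ \text{ if $a_3$ has drive $1$}.
\end{equation}
Indeed, otherwise lowering $a_1$, respectively raising $a_3$, benefits both agents of that switch.

\paragraph{The configuration is settled.}
If $b_j=1$, then $\out_j=1$ and all detectors of $\Gamma_j$ are $0$. By \eqref{eq:expose}, every chain has $a_1\le a_2\le a_3\le a_1$. In an or-gate with $o=1$, the token is with an input agent, and in a choice gate exactly one port is $1$. Since no wire is violated, (C1) follows.

Now let $b_j=0$. If a chain fails (C2) or (C3), change the port given by the following table of states $a_1a_2a_3$.
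\begin{center}
\begin{tabular}{llll}
\toprule
 & change $a_1$ & change $a_2$ & change $a_3$\\
\midrule
(C2), drives $0$ & $100$ & $010,\ 011,\ 110$ & $001,\ 101,\ 111$\\
(C3), drives $1$ & $000,\ 010,\ 011$ & $001,\ 100,\ 101$ & $110$\\
\bottomrule
\end{tabular}
\end{center}
The outer agent benefits by Claim~\ref{cl:outer}. In no entry does the inner agent's number of realized penalty edges fall. She has a realized detector edge only in state $001$ of the first row and state $011$ of the second, and there this number rises. So she benefits too, and the swap blocks.

If an or-gate fails (C2), an input agent holds the token; swap her with the output agent. If it fails (C3), the output agent holds the token; swap her with an input agent whose wire has tail $1$. If a choice gate fails (C4), swap its two agents. Each of these swaps blocks by Claim~\ref{cl:outer}. Thus (C2)--(C4) hold.

Under the hypothesis of (C5), no wire is violated, each chain has three equal ports, and the probes of the true literals are $1$. Hence $\rho_j=1$.

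Finally, let $\rho_j=1$. Then $\alarm_j=0$, so $\out_j=b_j=0$. In the first fork of a true literal, the probe $a_2$ and all drives are $1$. By \eqref{eq:expose} we get $a_3=1$. As all detectors are $0$, we get $a_1=1$, and the choice port feeding it is $1$ as well. This proves (C6). \qed

\end{document}
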